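# Order-Optimal Spot-Checking Against Unknown Cartels: Application to Peer Grading Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Spot-checking (SC) is the standard defense against collusion in peer grading, but its guarantees usually treat peers as separate decision makers. Colluding students can also split the work, copy grades, and pool rewards. This article determines how many checks are needed against such cartels. There are $n$ peers and $n$ assignments with independent, uniform binary qualities. Each evaluation costs at most $c$ and is independently correct with probability at least $p>1/2$. A check reveals quality but not effort, and each peer's reward lies in $[0,R]$. The class is partitioned in advance into risk-neutral cartels, unknown to the instructor, that exchange no evaluations or money with one another. Let $\varepsilon$ be small, $n\ge 1/\varepsilon$, and $R$ at least a constant times $c\log(1/\varepsilon)\log\log(1/\varepsilon)$. We give a one-round mechanism whose expected error rate is at most $\varepsilon$, for every partition and in every Nash equilibrium, using $O(1+c/(\varepsilon R))$ expected checks. We prove that every mechanism, even an interactive one, needs $\Omega(c/(\varepsilon R))$ checks. For budgets sublinear in $n$, the condition on $R$ is necessary up to the $\log\log$ factor. All constants depend only on $p$.**

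***Index Terms*— Collusion, crowdsourcing, mechanism design, peer grading systems (PGSs), spot-checking.**

## I. Introduction

Peer grading lets an instructor evaluate a large class by aggregating noisy grades from the students themselves. It works only if the students grade diligently and independently. When rewards depend on agreement alone, peers can coordinate on uninformative grades. Spot-checking (SC) addresses this by having the instructor grade some assignments herself [2], [3]. Wang, An, and Jiang [1] posed the resulting optimization question: given heterogeneous peers and a budget of $K$ checks, how accurate can the final grades be?

Preventing collusion is the motivation of [1], but each peer in that model still chooses his effort alone. A group of friends has more options. One member can grade while the others copy, and the group can compensate any member who is caught. Copying defeats aggregation, because ten copies of a grade are no more accurate than one. It also undermines hierarchical mechanisms, in which peers supervise one another [5], [6], since a supervisor may share a purse with those he supervises.

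We call such a group a *cartel*. We ask for the least budget $K^*$ that guarantees error rate $\varepsilon$ in every equilibrium, however the class is partitioned into cartels. Qualities are binary, evaluations are conditionally independent, and effort cannot be verified. The partition is fixed before the mechanism starts, and different cartels share no evaluations. Let $c$ bound the cost of one evaluation and let $R$ bound one peer's total reward. We prove that

$$K^*=\Theta\!\left(\frac{c}{\varepsilon R}\right)\tag{1}$$

for small $\varepsilon$, all $n\ge1/\varepsilon$, and $C\,c\ln(1/\varepsilon)\ln\ln(1/\varepsilon)\le R\le c/\varepsilon$. Here $C$ and the constants in (1) depend only on the minimum reliability of the peers. Our contributions are as follows.

1) We prove the lower bound in (1) for all mechanisms, including those with many rounds and report-dependent checks. A single cartel can learn each quality slightly less well than required and then forge every evaluation. The same analysis shows that a budget sublinear in $n$ requires $R=\Omega(c\ln(1/\varepsilon))$.

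2) We show that a fixed grading graph of bounded degree, as used in [1], needs a budget linear in $n$ to reach a small error rate against cartels, whatever the bounded payment rule.

3) We give a one-round mechanism that attains (1). It needs no knowledge of the partition and only bounds on the costs and reliabilities. Small cartels are disciplined by other peers. Large cartels are paid for grading the entire class. The partition itself is elicited, and it is used only to decide whose grades to trust.

Section II reviews related work and Section III gives the model. Section IV proves the two negative results. Section V presents and analyzes the mechanism, and Section VI concludes.

## II. Related Work

### A. Spot-Checking

*1) Direct Checking:* Jurca and Faltings [2] used trusted reports to remove uninformative equilibria. Gao *et al.* [3] showed that direct checking can need less ground truth than many peer prediction mechanisms when peers share cheap signals. Later work optimizes checking probabilities over heterogeneous peers [1], lets them depend on reports [4], or audits the cheap signals themselves [8].

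*2) Hierarchical Checking:* De Alfaro *et al.* [5] and Goel and Faltings [6] showed that a constant amount of ground truth can motivate arbitrarily many workers who act individually. Ichihashi *et al.* [7] characterize optimal monitoring hierarchies, and they identify side payments between an agent and her evaluator as a difficulty for such contracts.

### B. Collusion

Coalitions of restricted size or power have been studied in elicitation without ground truth [9], [10]. Checco *et al.* [12] showed that workers who compare tasks can detect gold questions. Our notion of a cartel is closest to that of Fernández Anta *et al.* [11]. There, groups share the cost of a single task that can be computed exactly, and a master verifies it with some probability. In our setting evaluations are noisy, so a cartel must be induced to buy many of them, and one small set of checks must cover all assignments.

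In mechanism design, Che and Kim [13] handle a coalition by making it bear the consequences of its joint decision. Chen and Micali [14] ask bidders to declare their coalitions. Our mechanism draws on both ideas.

### C. Techniques

Our panels use private ranks in the manner of the electronic mail game [15] and of rank uncertainty in organizations [16]. Payments that require passing every verified task, or an accuracy threshold, appear in [17]–[19]. The sequential test and its information bound go back to Wald [20]. Forging samples from an imperfect estimate is related to sample amplification [21].

In summary, the class-size-independent budgets in [5] and [6] concern individual deviations. To our knowledge, (1) is the first such budget that holds against arbitrary unknown cartels with noisy evaluations, and the first matching lower bound.

## III. Model

There are $n$ peers $I$ and $n$ assignments $J$. The qualities $q_j$ are independent and uniform on $\{-1,1\}$. Table I lists the main notation.

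**TABLE I. Notation Overview**

| Notation | Description |
|---|---|
| $c$, $p$ | maximum cost and minimum reliability of an evaluation |
| $R$, $K$ | maximum reward per peer and SC budget |
| $\varepsilon$, $L=\ln(1/\varepsilon)$ | target error rate and its logarithm |
| $\lambda=2p-1$ | minimum advantage of an evaluation |
| $\gamma=(1-p)/p$, $w=\ln(1/\gamma)$ | error odds and log-odds at reliability $p$ |
| $D=\lambda w$ | relative entropy of one evaluation at reliability $p$ |

*Peers:* Peer $i$ can evaluate assignment $j$ once, at cost $c_{ij}\in[0,c]$. He obtains a signal $z_{ij}\in\{-1,1\}$ that equals $q_j$ with probability $p_{ij}\in[p,1)$, where $p>1/2$ and $c>0$. Signals are independent given the qualities. As in [1], peers care only about rewards and costs. Authorship plays no role.

*Cartels:* The peers are partitioned into cartels before the instructor makes any random choice. A cartel may be a single peer or the whole class. Each cartel is one player who maximizes its members' expected total reward minus their total cost. It sees everything its members see and chooses all their messages. Once an assignment has been shown to one member, the cartel may have any of its members evaluate it, adaptively and one at a time.

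Different cartels exchange neither signals nor money. They may agree on strategies in advance, and these may depend on the identities of the assignments. A public random agreement is covered by conditioning on its outcome. The partition and all parameters are common knowledge among the peers.

*Instructor:* The instructor knows only $n$, $c$, and $p$. She commits to a *mechanism*, which is any finite randomized protocol for showing assignments, exchanging messages, and checking assignments. At the end she pays each peer an amount in $[0,R]$ and outputs grades $\tilde q_j$.

A check of $j$ reveals $q_j$. Unlike a check in [1], it does not reveal who worked, because written comments can be shared as easily as grades.

*Instructor's Objective:* The *error rate* is $n^{-1}\sum_j\mathbb P(\tilde q_j\ne q_j)$. As in [1], the budget bounds the sum of the checking probabilities, that is, the expected number of checks.

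A mechanism is *$\varepsilon$-accurate with budget $K$* if the error rate is at most $\varepsilon$ and the expected number of checks is at most $K$ for every partition, all admissible $c_{ij}$ and $p_{ij}$, and every mixed Nash equilibrium among the cartels. Equilibria exist because the game is finite. We let $K^*$ be the infimum of such budgets.

## IV. Problem Analysis

Section IV-A collects two standard tools, which are proved in the appendices. Section IV-B proves the lower bound. Section IV-C treats fixed grading graphs.

### A. Useful Notations and Rules

*1) Posterior Rule:* A cartel's *view* consists of the messages it has received and the signals it has bought.

*Proposition 1:* Suppose that the instructor sends all her messages at the start, before any check. Condition on the views of any collection of cartels. Then the qualities are independent, and the log-odds of $q_j=1$ are
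$$\sum_i z_{ij}\ln\frac{p_{ij}}{1-p_{ij}},$$
summed over the signals on $j$ in those views. The remaining signals keep their distribution given the qualities.

In particular, the log-odds held by different cartels add.

*2) Sequential Rule:* For a guess $g\in\{-1,1\}$ and integers $a,b\ge1$, the procedure $\mathrm{Test}(g;a,b)$ has the cartel's unused members evaluate $j$ in a fixed order.

- It outputs $g$ once the new signals favor $g$ by a margin of $a$.
- It outputs $-g$ once they favor $-g$ by a margin of $b$.
- If the members run out first, it outputs the majority of all the cartel's signals on $j$, breaking ties with a fair coin.

*Proposition 2:* Suppose that $g$ is wrong with probability $\eta$, and that the majority of all members' signals is wrong or tied with probability $f$. Then $\mathrm{Test}(g;a,b)$ errs with probability at most $\eta\gamma^a+(1-\eta)\gamma^b+f$. Its expected number of evaluations is at most $((1-\eta)a+\eta b)/\lambda$.

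### B. Lower Bound for All Mechanisms

*Theorem 1:* Let all peers form one cartel, with $c_{ij}=c$ and $p_{ij}=p$. Assume $L\ge4+w$ and $n\ge2L/\lambda^2$. Suppose that some equilibrium of a mechanism has error rate at most $\varepsilon$ and at most $K\le n/L$ expected checks. Then

$$R\ge\frac{c(L-3)}{D}\qquad\text{and}\qquad K\ge\frac{1}{(1+e^{4+w})D}\cdot\frac{c}{\varepsilon R}.$$

*Proof:* Let $\sigma$ be the equilibrium strategy, which is optimal for the cartel. Let $N_j$ be the number of evaluations of $j$ under $\sigma$, and let $N=\sum_j\mathbb E N_j$.

*1) Accuracy Requires Evaluations:* For $x\in\{-1,1\}$, let $P_{j,x}$ be the law of the run given $q_j=x$, stopped just before $j$ is checked. The laws $P_{j,x}$ and $P_{j,-x}$ differ only in the steps that produce a signal on $j$. Each such step has relative entropy $D$.

Let $G$ be the event that $j$ is never checked and $\tilde q_j=x$. The chain rule and the data processing inequality give
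$$D\,\mathbb E[N_j\mid q_j=x]\ge d\big(P_{j,x}(G)\,\|\,P_{j,-x}(G)\big),$$
where $d$ is binary relative entropy.

Average over $j$ and $x$. Joint convexity of $d$ gives $DN/n\ge d(a\|b)$, where $a$ is the probability that a random assignment is unchecked and graded correctly, and $b$ is the probability that it is unchecked and graded incorrectly. We have $a\ge1-\varepsilon-1/L$ and $b\le\varepsilon$. Since $d(a\|b)\ge a\ln(1/b)-\ln2$,

$$DN/n\ge L-\varepsilon L-1-\ln 2\ge L-3.\tag{2}$$

The cartel can secure a nonnegative payoff by doing no work, so $cN\le nR$. This proves the bound on $R$.

*2) A Cheaper Forgery:* Let $h=\lfloor(L-4)/w\rfloor\ge1$, and let $\hat q_j$ be the output of $\mathrm{Test}(1;h,h)$ on assignment $j$. Consider the following deviation. When $j$ is first shown, the cartel computes $\hat q_j$. In all other respects it follows $\sigma$, except that each evaluation of $j$ requested by $\sigma$ is replaced by a fresh coin that equals $\hat q_j$ with probability $p$.

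By Proposition 2, this costs at most $cnh/\lambda\le cn(L-4)/D$ in expectation. By (2), it saves at least $cn/D$.

Let $F=\{j:\hat q_j\ne q_j\}$. By Proposition 2 and Hoeffding's inequality [22], each $j$ lies in $F$ with probability
$$\delta\le\gamma^h+e^{-\lambda^2n/2}\le(1+e^{4+w})\varepsilon .$$
The test treats the two signs symmetrically, so $\hat q$ is uniform on $\{-1,1\}^n$ and independent of $F$.

*3) The Forgery Is Rarely Exposed:* Consider an imaginary run with the same random choices, in which a check of $j$ returns $\hat q_j$. This run has exactly the equilibrium law, with $\hat q$ in the role of $q$. It is also independent of $F$.

The real run of the deviation agrees with the imaginary run unless the latter checks a member of $F$. This has probability at most $\delta K$. The deviation therefore loses at most $nR\delta K$ in expected rewards. Optimality of $\sigma$ gives $nR\delta K\ge cn/D$, which proves the bound on $K$. □

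The cartel forges the entire record, including the evaluations it really made. This is why checks aimed at suspicious reports do not help: the record carries no information about which grades are wrong.

### C. Inefficiency of a Fixed Grading Graph

*Proposition 3:* Suppose that assignments are shown only along a fixed bipartite graph in which every peer and every assignment has degree $l$. Let $c_{ij}=c$ and $p_{ij}=p$. There is a partition for which every equilibrium with at most $K$ expected checks has error rate at least
$$\frac1{2l^2}-\frac{K}{2n}\Big(1+\frac{lR}{c}\Big).$$

*Proof:* Each assignment shares a grader with at most $l(l-1)$ others. We can therefore choose at least $n/l^2$ assignments whose sets of graders are disjoint. Make these sets cartels, and leave the other peers as singletons.

A chosen assignment $j$ can be evaluated only by its own cartel. In equilibrium, let it be checked with probability $x_j$ and evaluated $N_j$ times. The cartel could instead draw a uniform $\hat q_j$ and forge its signals on $j$. By the coupling in Theorem 1, this saves $c\,\mathbb EN_j$ and loses at most $lRx_j$. Hence $\mathbb P(N_j\ge1)\le lRx_j/c$.

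Given that $j$ is neither checked nor evaluated, its grade is wrong with probability $1/2$. Its error probability is thus at least $(1-x_j-lRx_j/c)/2$. Summing over the chosen assignments gives the result. □

## V. An Order-Optimal Mechanism

Section V-A defines the mechanism. Section V-B establishes its incentive properties, and Section V-C proves the accuracy guarantee. Throughout, $\varepsilon$ is smaller than a constant that depends only on $p$.

### A. Mechanism Design

Set
$$\beta=\frac{\lambda^2}{50},\quad \kappa=\frac{16}{\beta^3},\quad s=\Big\lceil\frac{L}{2\beta^2}\Big\rceil,\quad l=2s,\quad r=\frac{20c}{\lambda^2},\quad k=\Big\lceil\frac{Bc}{\varepsilon R}\Big\rceil .$$
Here $B=64\kappa C_0$, where $C_0=C_0(p)$ is the constant of Lemma 2. Note that $L/\beta^2\le l\le2L/\beta^2$.

If $k\ge n$, the instructor simply checks everything. We assume from now on that $k<n$ and $n\ge 2l$. The mechanism has three components, whose payments are added.

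*1) Declarations:* Each peer $i$ names a set $S_i\subseteq I\setminus\{i\}$ and receives
$$\frac{R}{12n}\Big(n-|S_i|+2\,|\{i':i\in S_{i'}\}|\Big).\tag{3}$$
Naming someone costs one unit and gives that person two.

*2) Bounties:* Each peer submits a *sheet* in $\{-1,1\}^n$ that grades the whole class. The default sheet is all ones. The instructor then checks $k$ distinct assignments, drawn in uniformly random order. A *bounty* $(k',\rho)$ pays $\rho$ to every peer whose sheet is correct on the first $k'$ of them.

The *main bounty* is $(k,R/4)$. For each power of two $u$ with $4\le u\le L/2$, there is also a *minor bounty*
$$k_u=\min\{k,\lceil e^u\rceil\},\qquad \rho_u=BcL\,\lceil e^u\rceil/k_u .\tag{4}$$

Copies are paid in full, so the value of a good sheet to a cartel is proportional to the cartel's size.

*3) Panels:* The peers are placed on a cycle in a uniformly random, public order. The panel of assignment $j$ consists of positions $j+1,\dots,j+l$ modulo $n$, so each peer sits on $l$ panels. The first $s$ panelists form the *even half* and the others form the *odd half*.

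Let $T=\lceil\log_2n\rceil$. Each assignment independently receives a secret level $t_j\in\{0,\dots,T\}$, with $\mathbb P(t_j=t)$ proportional to $2^t$. Of the two numbers $t_j$ and $t_j+1$, the even one is told privately to the even half and the odd one to the odd half. This number is a panelist's *rank*. The half with rank $t_j$ is *senior* and the other half is *junior*.

Each panelist submits a score $y\in Y$. Here $Y\subset[-1,1]$ is a finite set that contains $\pm\lambda$ and comes within $\lambda^2/8$ of every point of $[-1,1]$.

If $t_j=0$, the instructor checks $j$ and sets the reference $v_j=q_j$. Otherwise $v_j$ is the sign of the sum of the senior scores, with $\operatorname{sign}(0)=1$. Seniors receive nothing for this panel, and each junior receives
$$r\big(1-(y-v_j)^2/4\big).\tag{5}$$

*4) Aggregation:* Give each cartel $A$ the weight $u_A=\kappa L|A|/n$. Call it *large* if $u_A\ge4$, and *giant* if $u_A\ge L/4$. For $L\ge16$, every giant cartel is large. Let $W$ be the total weight of the large cartels, and let $g_A$ be the sheet of the lowest-numbered member of $A$.

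---

**Algorithm 1** Cartel-Robust Spot-Checking (CRSC)

**Input:** $n,c,p,R,\varepsilon$. **Output:** Rewards and grades $\tilde q$.

1. Show all assignments to all peers, publish the panels, and send the ranks.
2. Collect all declarations, sheets, and scores simultaneously.
3. Check the $k$ random assignments and the assignments of level $0$.
4. Pay the declarations, the bounties, and the panels.
5. Read the cartels as the sets $S_i\cup\{i\}$. If these do not form a partition, return arbitrary grades.
6. **If** some cartel is giant, **return** $g_A$ for a largest cartel $A$.
7. **Else if** $W\ge8L$, **return** $\tilde q_j=\operatorname{sign}\sum_{A\text{ large}}u_Ag_{A,j}$ for each $j$.
8. **Else return** the sign of the sum of the junior scores for each $j$.

---

### B. Incentive Analysis

Fix a partition, admissible parameters, and an equilibrium. Every pure strategy in the support of the equilibrium is a best response. A *final view* is a view, reached with positive probability under such a strategy, at which the cartel stops evaluating and submits. At a final view, the cartel cannot gain by changing its submission, nor by buying more signals first.

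*Lemma 1:* With probability one, every peer names exactly the other members of his cartel.

*Proof:* By (3), naming a fellow member raises the cartel's payoff by $R/(12n)$, and naming an outsider lowers it by the same amount. Declarations affect no other payment and are not seen by other cartels. □

Lemma 1 depends on using the declared partition only for aggregation. If it influenced tasks or bounties, a cartel might profit from lying about it.

Next we turn to the bounties. At a view of cartel $A$, let $f_j$ be the posterior probability that the majority of all $|A|$ signals on $j$ is wrong or tied. Call the view *regular* if $f_j\le\varepsilon^2$ for every $j$. At the final view, Hoeffding's inequality gives $\mathbb Ef_j\le e^{-\lambda^2|A|/2}$. By Markov's inequality,

$$\mathbb P(\text{the final view of }A\text{ is not regular})\le n\varepsilon^{-2}e^{-\lambda^2|A|/2}.\tag{6}$$

*Lemma 2:* There is a constant $C_0=C_0(p)$ with the following property. Suppose that a bounty $(k',\rho)$ satisfies
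$$k'\varepsilon^2\le1/4\qquad\text{and}\qquad |A|\rho\ge C_0\,cn\ln(4k').\tag{7}$$
Then, at every regular final view of $A$, every entry of $g_A$ has posterior error probability at most
$$C_0\Big(\frac{cn}{|A|\rho k'}+\varepsilon^2\Big).\tag{8}$$

*Proof:* Suppose that the entries of a sheet have posterior errors $\eta_1,\dots,\eta_n$. These lie in $(0,1)$. By Proposition 1, the sheet wins the bounty with probability
$$V=\mathbb E\prod_{j\in H}(1-\eta_j),$$
where $H$ is a uniform $k'$-subset of $J$.

For every bounty, this expression is strictly decreasing in each $\eta_j$. Hence every member submits a most likely sign for each assignment. From now on, $\eta_j\le1/2$ and $V$ refer to these sheets.

We consider deviations in which $A$ buys more signals, gives every member an updated most likely sheet, and changes nothing else. The updated sheet is optimal for all bounties at once. Such a deviation therefore cannot lower the expected income from any bounty. It also does at least as well as submitting the outputs of the tests used below.

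*1) The Cartel Does Not Give Up:* Let $h=\lceil\ln(4k')/w\rceil$, and run $\mathrm{Test}(g_{A,j};h,h)$ on every assignment. By Proposition 2, each output is wrong with probability at most $1/(4k')+\varepsilon^2$. By a union bound, the outputs win the bounty with probability at least $1/2$.

The expected cost is at most $cnh/\lambda$. By (7), this is at most $|A|\rho/4$ when $C_0\ge4(1+1/w)/\lambda$. Since the deviation is not profitable, $V\ge1/4$.

*2) Every Entry Matters:* The probability $V$ is affine in $\eta_j$, with
$$-\frac{\partial V}{\partial\eta_j}=\frac{k'}n\,\mathbb E\prod_{j'\in H'}(1-\eta_{j'}),$$
where $H'$ is a uniform $(k'-1)$-subset of $J\setminus\{j\}$. We can obtain $H'$ from $H$ by deleting $j$ if it is present, and deleting a uniformly random element otherwise. Deleting a factor cannot decrease the product. Therefore
$$-\frac{\partial V}{\partial\eta_j}\ge\frac{k'}{n}V\ge\frac{k'}{4n}.\tag{9}$$

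*3) Every Entry Can Be Improved Cheaply:* Write $\eta=\eta_j$ and $b=\lceil\ln(4/(\lambda\eta))/w\rceil$. Run $\mathrm{Test}(g_{A,j};1,b)$ on $j$ alone. Since $\gamma\le1-\lambda$, its error probability is at most
$$\eta\gamma+\lambda\eta/4+\varepsilon^2\le\eta-(3\lambda\eta/4-\varepsilon^2).$$
Since $\eta\ln(4/(\lambda\eta))\le4/\lambda$, its expected number of evaluations is at most
$$(1+\eta b)/\lambda\le C_1:=(2+4/D)/\lambda .$$

This deviation is not profitable, so (9) gives
$$\frac{|A|\rho k'}{4n}\Big(\frac{3\lambda\eta}{4}-\varepsilon^2\Big)\le C_1c .$$
This implies (8) when $C_0\ge16C_1/(3\lambda)$. □

The bound holds for each entry, not merely on average. This rules out equilibria in which several cartels neglect the same few assignments.

Finally we analyze the panels. Call a panelist *lone* if no other member of his cartel is on the same panel. Call a panel *diverse* if at most $12\beta s$ of its members are not lone.

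*Lemma 3:* Condition on a cyclic order in which the panel of $j$ is diverse. Then the sign of the sum of its junior scores differs from $q_j$ with probability at most $\varepsilon^2$.

*Proof:* We may assume $\varepsilon^2\le\lambda^2/16$. For a lone panelist, let $\mu$ be his cartel's posterior mean of $q_j$. We prove the following for $m=1,\dots,T+1$.

> **Claim($m$).** Suppose that a lone panelist of $j$ has rank $m$. At every final view, his cartel holds at least one signal on $j$, and his score satisfies $|y-\mu|\le\lambda^2/4$.

Let the *background* consist of the pure strategies drawn by the cartels, together with the qualities, signals, and levels of all assignments other than $j$. It is independent of $t_j$, $q_j$, and the signals on $j$.

*1) Claim($m$) Makes the Half of Rank $m$ Reliable:* Fix the background and a value of $t_j$ for which some half has rank $m$. Consider the cartel of a lone member of that half. Its behavior is now a fixed decision tree in its own signals on $j$.

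Every leaf of this tree has positive probability, so the claim applies at every leaf. In particular, the tree makes at least one query. By Proposition 1, $\mu$ is the conditional mean of $q_j$ given the leaf. Thus $\mathbb E\mu=0$ and $\mathbb E[q_j\mu]=\mathbb E\mu^2$.

The first query alone gives a conditional mean of magnitude at least $\lambda$, so $\mathbb E\mu^2\ge\lambda^2$ by Jensen's inequality. For either sign $x$, it follows that
$$\mathbb E[q_j\mu\mid q_j=x]=\mathbb E[q_j\mu(1+xq_j)]=\mathbb E\mu^2\ge\lambda^2 .$$

The half has $s'\ge(1-12\beta)s\ge3s/4$ lone members, all from different cartels. Given $q_j$, their values $\mu$ are independent of one another and of all other cartels' signals on $j$. By Hoeffding's inequality, $\sum q_j\mu\ge3\lambda^2s'/4$ except with probability $e^{-\lambda^4s'/32}\le\varepsilon^2$.

When this holds, whatever the other members of the half submit, its scores satisfy
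$$q_j\sum y\ \ge\ \lambda^2s'/2-12\beta s\ \ge\ (3/8-6/25)\lambda^2s>0 .$$
So the half has the wrong sign with probability at most $\varepsilon^2$. This remains true conditionally on the background, $t_j$, $q_j$, and the signals of any cartel with no member in that half.

*2) Induction on the Rank:* Consider a lone panelist of rank $m$, and assume Claim($m-1$) if $m>1$. His cartel's view depends on $t_j$ only through $m$. Given the view, he is therefore a junior with probability $1/3$ if $m\le T$, and with probability $1$ if $m=T+1$. This event is independent of $q_j$ and of all signals.

Condition on his being a junior. If $m=1$, then $v_j=q_j$. If $m>1$, part 1 applies to the senior half, in which his cartel has no member. In both cases $v_j\ne q_j$ with probability at most $\varepsilon^2$, given the view and any further signals of his cartel. Hence the conditional mean $\nu$ of $v_j$ satisfies $|\nu-\mu|\le2\varepsilon^2$.

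By (5), his expected payment as a junior is
$$\frac r4\,(3+2y\nu-y^2).$$
Because he is lone, his score affects no other payment to his cartel. So $y$ is a point of $Y$ nearest to $\nu$, and $|y-\mu|\le\lambda^2/8+2\varepsilon^2\le\lambda^2/4$.

Now suppose that the cartel holds no signal on $j$. Then $\mu=0$, and $2y\nu-y^2\le\nu^2\le4\varepsilon^4$. It could instead buy one signal $z$ and submit $y=\lambda z$. The conditional expectation of $2yv_j-y^2$ would then be at least
$$2\lambda(\lambda-2\varepsilon^2)-\lambda^2\ge\lambda^2-4\varepsilon^2 .$$
Its expected reward would rise by at least
$$\frac13\cdot\frac r4\,(\lambda^2-4\varepsilon^2-4\varepsilon^4)\ \ge\ \frac{r\lambda^2}{18}>c,$$
which is a contradiction. This proves Claim($m$).

The junior half always has rank at least $1$, so part 1 completes the proof. □

### C. Mechanism Property Analysis

*Theorem 2:* For every $p\in(1/2,1)$ there are constants $C$ and $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $n\ge CL^2$, and $R\ge CcL\ln L$, then CRSC pays rewards in $[0,R]$ and is $\varepsilon$-accurate with budget $2+Bc/(\varepsilon R)$. Moreover, each individual assignment is misgraded with probability at most $\varepsilon$.

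*Proof:* We take $C$ large and $\varepsilon_0$ small in terms of $p$.

*Budget:* An assignment has level $0$ with probability $1/(2^{T+1}-1)\le1/n$. Whatever the peers do, the expected number of checks is at most $k+1\le2+Bc/(\varepsilon R)$.

*Rewards:* All payments are nonnegative. The declaration and the main bounty each pay at most $R/4$. The panels pay at most $lr\le R/4$.

There are at most $\log_2L$ minor bounties. Using (4) and $1/k\le\varepsilon R/(Bc)$, they pay at most
$$BcL\log_2L\,\Big(1+\frac{2\varepsilon^{-1/2}}{k}\Big)\le BcL\log_2L+2\sqrt\varepsilon\,RL\log_2L\le\frac R4 .$$

*Accuracy:* By Lemma 1, the instructor learns the true partition. Since $R\ge Bc$, we have $k\le2/\varepsilon$. Every bounty therefore satisfies the first condition in (7).

A large cartel has at least $4n/(\kappa L)$ members. By (6), the probability that some large cartel has an irregular final view is at most
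$$n^2\varepsilon^{-2}\exp\!\big(-2\lambda^2n/(\kappa L)\big)\le\varepsilon/2.\tag{10}$$
The inequality holds because $n/L\ge\max\{CL,\sqrt{Cn}\}$. Fix an assignment $j$ and consider the three branches of Algorithm 1.

*Case 1 (Some Cartel Is Giant):* The selected cartel has $|A|\ge n/(4\kappa)$. For the main bounty,
$$|A|\rho\ge nR/(16\kappa)\ge C_0cn\ln(8/\varepsilon),$$
so (7) holds. By Lemma 2, at a regular final view the posterior error of $g_{A,j}$ is at most
$$C_0\Big(\frac{16\kappa c}{Rk}+\varepsilon^2\Big)\le\frac\varepsilon4+C_0\varepsilon^2\le\frac\varepsilon2 .$$
Adding (10) gives error probability at most $\varepsilon$.

*Case 2 (No Cartel Is Giant and $W\ge8L$):* For a large cartel $A$, choose the power of two $u$ with $u_A\le u<2u_A$. Then $4\le u\le L/2$, so the minor bounty $(k_u,\rho_u)$ exists. It satisfies (7), because
$$|A|\rho_u\ge Bcn\,u_A/\kappa\ge32C_0cn\,u\qquad\text{and}\qquad\ln(4k_u)\le2u .$$

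We also have $|A|\rho_uk_u\ge64C_0cn\,u_Ae^{u}$ and $e^{-u_A}\ge\varepsilon^{1/4}$. By Lemma 2, at a regular final view the posterior error of $g_{A,j}$ is at most
$$\frac{e^{-u}}{64u_A}+C_0\varepsilon^2\le\frac12e^{-u_A}.$$
Thus the cartel's log-odds in favor of $g_{A,j}$ are at least $u_A$.

Fix a collection of large cartels with total weight at least $W/2$, and condition on their final views. Suppose that all these views are regular and that all these cartels report the same sign on $j$. By Proposition 1 their log-odds add, so that sign is wrong with conditional probability at most $e^{-W/2}$. Hence the probability that all of them are regular and wrong on $j$ is at most $e^{-W/2}$.

If the weighted vote is wrong, some such collection is entirely wrong. There are at most $W/4$ large cartels, and hence at most $2^{W/4}$ collections. Together with (10), the error probability is at most
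$$\varepsilon/2+2^{W/4}e^{-W/2}\le\varepsilon/2+e^{-W/4}\le\varepsilon/2+\varepsilon^2\le\varepsilon .$$

*Case 3 (No Cartel Is Giant and $W<8L$):* The large cartels together have fewer than $8n/\kappa\le\beta n/2$ members. Any $l$ other cartels have at most $4ln/(\kappa L)\le\beta n/2$ members. So any $l$ cartels have at most $\beta n$ members in total.

Reveal the panelists of $j$ one at a time. Call a panelist a *repeat* if his cartel has already appeared. Given the past, each panelist is a repeat with probability at most $\beta n/(n-l)\le2\beta$. The number of repeats is therefore stochastically dominated by a binomial variable with parameters $l$ and $2\beta$. It exceeds $3\beta l$ with probability at most $e^{-2\beta^2l}\le\varepsilon^2$.

The number of panelists who are not lone is at most twice the number of repeats. Since $6\beta l=12\beta s$, the panel is diverse except with probability $\varepsilon^2$. By Lemma 3, the error probability is at most $2\varepsilon^2\le\varepsilon$. □

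*Corollary 1:* Fix $p$. For sufficiently small $\varepsilon$, all $n\ge1/\varepsilon$, and $CcL\ln L\le R\le c/\varepsilon$,
$$K^*=\Theta\big(c/(\varepsilon R)\big),$$
with constants that depend only on $p$.

*Proof:* For small $\varepsilon$, the bound $n\ge1/\varepsilon$ implies the conditions on $n$ in both theorems. Theorem 2 gives the upper bound, because $c/(\varepsilon R)\ge1$. For a budget $K\le n/L$, Theorem 1 gives the lower bound. A larger budget already satisfies $K>1/(\varepsilon L)\ge c/(\varepsilon R)$. □

The proof of Lemma 3 works for any larger value of $T$. Increasing $T$ makes the probability of using more than $k$ checks as small as desired.

## VI. Conclusion

This article determines, up to constant factors, the SC budget needed when peers form unknown cartels. Under the conditions of Corollary 1, that budget is $\Theta(c/(\varepsilon R))$ for every class size. Without collusion, a constant amount of supervision suffices [5], [6]. With collusion, halving the error rate requires doubling the product of checks and rewards, up to constants. A single cartel containing the whole class is the hardest case up to a constant factor, even though the instructor does not know which partition she faces.

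There are three main limitations.

1) The optimal budget remains open for rewards between the orders $cL$ and $cL\ln L$. The extra factor comes only from the minor bounties.
2) Cartels are assumed to be disjoint, rational, risk-neutral, and fixed before the panels are drawn. The guarantee does not cover cartels that form later, evaluations that leak between cartels, or peers with a stake in particular grades.
3) The mechanism shows every assignment to the whole class and relies on about $\log_2n$ steps of strategic reasoning. Its constants are large, and it has not been tested experimentally.

## Appendix A: Proof of Proposition 1

Fix the instructor's messages and the pure strategies of the cartels. These are independent of the qualities and signals. The next signal that a cartel buys is determined by the signals it has already seen. The event that given views occur is therefore exactly the event that certain specified signals take specified values.

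Given $q$, the probability of this event is the product of the likelihoods of those signals, which factors over the assignments. Bayes' rule gives the product posterior and the stated log-odds. The event involves no other signal, so the remaining signals keep their conditional distribution. □

## Appendix B: Proof of Proposition 2

Condition on $q_j$. Let $X_t$ be the number of correct signals minus the number of incorrect ones among the first $t$ new signals.

For a reliability $p'\ge p$, we have $p'\gamma+(1-p')/\gamma\le1$. Thus $\gamma^{X_t}$ is a nonnegative supermartingale, and $X_t$ ever reaches $-m$ with probability at most $\gamma^m$. Also, $X_t-\lambda t$ is a submartingale, so the bounded stopping time $\tau$ of the test satisfies $\lambda\,\mathbb E\tau\le\mathbb EX_\tau$.

If $g$ is correct, the barriers for $X_t$ are $a$ and $-b$. The test stops at the wrong barrier with probability at most $\gamma^b$, and $\mathbb E\tau\le a/\lambda$. If $g$ is wrong, the roles of $a$ and $b$ are exchanged. Running out of members causes an error only if the full majority is wrong or tied. Averaging over the two cases proves both bounds. □
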